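# A Direct Proof of Strong Robustness for String Extension Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is strongly robust if a learner that sees only the part of its target lying in an interfering language still converges to a member of the class that is correct on that language. Kaelbling, Lambert and Heinz showed that intersection-closed classes with suitably minimal string extension learners have this property under arbitrary interference. We give a five-sentence proof with no cases and no auxiliary lemmas: the learner's limit is the least language in the class containing the data, so it lies between the data and the target. The proof uses weaker hypotheses than the original, and it also shows that the limit is independent of the text. A separate converse shows that every learner that withstands arbitrary interference must converge to this least language.

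**Keywords:** identification in the limit, incomplete data, string extension learning, intersection-closed classes

## 1 Introduction

This paper gives a simpler proof of the main result of Kaelbling et al. [6], their Theorem 7.¹ The setting is Gold-style learning [2] in which the examples of a target $L$ are filtered through a second language $M$. The learner receives a text for $L \cap M$ and must settle on a language in the target class that agrees with $L$ on $M$.

For example, let $L$ consist of the words over $\{a,b\}$ with no substring $bb$, and let $M = (aa)^*$. Consider the strictly 2-local learner, which records the adjacent pairs of symbols it has seen, word edges included, and forbids all others. On a text for $L \cap M$ it converges to $H = a^*$. This is neither the target nor the presented language, but
$$L \cap M \subseteq H \subseteq L,$$
and any language between these bounds agrees with $L$ on $M$. Our proof obtains the same two inclusions in general.

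The ideas involved have three sources in earlier work.

1. *Least consistent hypotheses.* Conjecturing the least concept that contains the sample is the closure algorithm of Natarajan [10] and Helmbold et al. [5]. The same principle underlies the learners of Heinz [3] and Heinz et al. [4]. De Brecht et al. [1] relate closure operators to learning from positive data.
2. *Approximation in the limit.* Mukouchi [9] studies convergence to a minimal concept containing a language that may lie outside the class. Kobayashi and Yokomori [8] study best upper approximations and their connection with closure under infinite intersection. The least covers used below are these approximations.
3. *Partial enumeration.* Kleinberg and Wei [7] require hypotheses that eventually lie between an enumerated infinite subset and the target. They allow intersections of members of the class as hypotheses.

We invoke no theorem from these works. To our knowledge, the only previous proof of the robustness theorem is the one in [6], which excludes three situations by contradiction. The last of them is handled by intersecting the learned language with the target. We borrow that step and apply it to an arbitrary member of the class containing the data. This removes the case analysis. It also shows that all texts for $L \cap M$ lead to the same limit, which the definition requires and the original argument does not check.

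The complete proof is that of Theorem 1 in section 3.1. Section 3.2 gives a converse, on which the proof does not depend.

¹ Their Theorem 6, described as the main result on the different notion of unaffectedness, is not our subject. Its "if" direction fails as printed. For $C = \{\{a\},\{b\}\}$ and $D = \{\varnothing\}$, the empty set meets their telltale condition for both targets, yet the two targets yield the same text.

## 2 Background

### 2.1 Identification in the Limit

We use the conventions of [6]. Languages are subsets of $\Sigma^*$, for a finite alphabet $\Sigma$. A **text** $t$ is an infinite sequence whose entries are words or a pause symbol. Its first $n$ entries form the sequence $\vec t_n$. The **content** $\mathrm{CT}(\sigma)$ of a finite or infinite sequence $\sigma$ is the set of words occurring in it, and $t$ is a text **for** $\mathrm{CT}(t)$. Because pauses are allowed, every language has a text.

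A **learner** is a function $\varphi$, not necessarily computable, from finite sequences to grammars. Write $\mathcal L(G)$ for the language of a grammar $G$, and call $\mathcal L(\varphi(\sigma))$ the **conjecture** on $\sigma$. The learner **converges** to $G$ on $t$ if its conjecture on $\vec t_n$ is $\mathcal L(G)$ for all large $n$. This condition depends only on the language $\mathcal L(G)$, which we call the **limit** of $\varphi$ on $t$. The learner **identifies** $L$ if its limit is $L$ on every text for $L$.

Fix a class $C$ of languages. A **cover** of a set $X$ is a member of $C$ that includes $X$. A cover is **minimal** if no cover of $X$ is properly included in it, and **least** if it is included in every cover of $X$. A **partial text** for $C$ is a text whose content has a cover. In particular, if $L \in C$, then every text for $L \cap M$ is a partial text.

### 2.2 String Extension Learning

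A string extension learner [3] starts from an empty grammar. On reading a word $w$, it replaces its grammar $G$ by $G \oplus f(w)$, where $f(w)$ is the information taken from $w$ and $\oplus$ is an update operation. In the general form of [6, section 2.2], such a learner is required by definition to converge on every text. Convergence is the only part of this definition that we use.

Theorem 7 of [6] also asks that the learner return a "unique minimum grammar" for its data. The proof there spells this out as follows.

> (∗) For every finite sequence $\sigma$, the language $\mathcal L(\varphi(\sigma))$ is a cover of $\mathrm{CT}(\sigma)$, and no grammar other than $\varphi(\sigma)$ generates a cover of $\mathrm{CT}(\sigma)$ included in $\mathcal L(\varphi(\sigma))$.

## 3 Robustness

### 3.1 Strong Robustness

**Definition 1** ([6, Definition 3])**.** *A learner $\varphi$ makes $C$ **strongly robust in the presence of** a class $D$ if, for each $L \in C$ and $M \in D$, there is an $H \in C$ such that $H \cap M = L \cap M$ and $H$ is the limit of $\varphi$ on every text for $L \cap M$. The class $C$ is strongly robust in the presence of $D$ if some learner makes it so.*

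**Theorem 1.** *Let $C$ be closed under binary intersection. Suppose that on every partial text for $C$, the learner $\varphi$ converges and each of its conjectures is a minimal cover of the words seen so far. Then $\varphi$ makes $C$ strongly robust in the presence of every class.*

*Proof.* Let $L \in C$, let $M$ be any language, let $t$ be a text for $X = L \cap M$, and let $H$ be the limit of $\varphi$ on $t$. For all large $n$, $H$ is a minimal cover of $\mathrm{CT}(\vec t_n)$, and since these sets increase to $X$, it is a cover of $X$. If $K$ is any cover of $X$, then $H \cap K$ also covers these sets, so $H \cap K = H$ by minimality. Thus $H$ is the least cover of $X$, and is therefore the same for every text for $X$. Taking $K = L$ gives $L \cap M \subseteq H \subseteq L$, and intersecting with $M$ gives $H \cap M = L \cap M$. □

The theorem of Kaelbling et al. is a special case.

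**Corollary 1** ([6, Theorem 7])**.** *If $C$ is closed under finite intersection and is identified by a string extension learner satisfying (∗), then $C$ is strongly robust in the presence of every class.*

*Proof.* The learner converges by definition. Every member of $C$ is identified and so has a grammar; hence (∗) makes every conjecture a minimal cover. □

The learner is not modified, so it keeps any computability or efficiency it had. Under (∗), two outputs with the same language are the same grammar, so the grammars themselves also stabilize, to one that is independent of the text. If "minimum" is instead read as "least", then $H \subseteq K$ is immediate and the proof does not need closure under intersection.

For comparison, the proof in [6] fixes one text and successively refutes $L \subsetneq H$, then $H \cap M \subsetneq L \cap M$, and then the existence of a word in $(H \cap M) - L$. Definition 1 requires a further step, because the equation $H \cap M = L \cap M$ does not determine $H$. In the opening example it is satisfied by $a^*$, by $L$ and by $\{a,b\}^*$, all of which are strictly 2-local. The single statement that $H$ is the least cover replaces the three refutations and supplies this further step.

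The weaker convergence hypothesis is also useful. For the class FIN of finite languages, the only minimal cover of a sample is the sample itself. The corresponding learner diverges on texts for infinite languages, so it does not literally converge on every text, although FIN is listed as an application in [6]. It does converge on every partial text for FIN, so Theorem 1 applies.

### 3.2 A Converse

Convergence to the least cover is necessary as well as sufficient. This yields a characterization of strong robustness, as asked for in [6], in the case of arbitrary interference. The link between conditions 2 and 3 below is in the spirit of [1, 8], and we claim no novelty for that part of the argument.

**Theorem 2.** *Let $C$ be a nonempty class in which every language has a grammar. The following are equivalent.*

1. *$C$ is strongly robust in the presence of every class.*
2. *There is a learner whose limit on each partial text $t$ for $C$ exists and is the least cover of $\mathrm{CT}(t)$.*
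3. *$C$ is closed under intersections of nonempty subfamilies, and no member of $C$ includes all terms of an infinite chain $L_0 \subsetneq L_1 \subsetneq \cdots$ in $C$.*

*Proof.* (1 ⇒ 2) Let $\varphi$ make $C$ strongly robust in the presence of the class of all languages. Let $t$ be a partial text with content $X$, let $K$ be any cover of $X$, and put $M = X \cup (\Sigma^* - K)$. Then $t$ is a text for $K \cap M$, so $\varphi$ has a limit $H \in C$ on $t$ with $H \cap M = X$. Hence $X \subseteq H$. Also $H - K \subseteq H \cap M = X \subseteq K$, so $H \subseteq K$. Since $H$ depends on $t$ and not on $K$, it is the least cover of $X$.

(2 ⇒ 3) Let $\varphi$ be as in condition 2. The intersection $X$ of a nonempty subfamily of $C$ is the content of a partial text, so it has a least cover. That cover is included in every member of the subfamily and therefore equals $X$. Thus $X \in C$.

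For the chain condition we use Gold's construction [2]. Suppose that $L_0 \subsetneq L_1 \subsetneq \cdots$ are members of $C$, all included in some $L \in C$. Each $L_n$ is its own least cover, so $\varphi$ identifies it. Let $\sigma_0$ be the empty sequence. Given $\sigma_n$ with content included in $L_n$, extend it to a text for $L_n$, and let $\sigma_{n+1}$ be a longer initial segment of that text on which $\varphi$ conjectures $L_n$. The sequences $\sigma_n$ are initial segments of a single text whose content is included in $L$. On this partial text $\varphi$ conjectures every $L_n$, contradicting convergence.

(3 ⇒ 1) Fix a grammar for each member of $C$. Let $\varphi(\sigma)$ be the grammar for the intersection of all covers of $\mathrm{CT}(\sigma)$, or an arbitrary grammar if there is no cover. On a text whose content is included in $L \in C$, the conjectures are least covers and form a nondecreasing sequence of members of $C$ included in $L$. They are therefore eventually constant, and Theorem 1 applies. □

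In particular, every finite intersection-closed class of languages with grammars is strongly robust in the presence of every class. For fixed $\Sigma$ and $k$, this includes the strictly $k$-local, strictly $k$-piecewise, locally $k$-testable and piecewise $k$-testable languages.

Theorem 2 also shows that the convergence hypothesis of Theorem 1 cannot be restricted to texts for members of $C$. Let $C$ consist of $\{a,b\}^*$ and the finite subsets of $a^*$. This class is closed under intersection. Consider the learner that conjectures its sample until it sees a word containing $b$, and $\{a,b\}^*$ afterwards. It always conjectures the least cover, and it identifies every member of $C$. However, $C$ violates the chain condition, so it is not strongly robust in the presence of every class.

## 4 Conclusions

The strong robustness theorem follows from one observation: in an intersection-closed class, a convergent learner that conjectures minimal covers converges to the least cover of its text. That language depends only on the content of the text and is included in the target. The argument uses no property of the interfering language or of the string extension mechanism beyond convergence.

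Under arbitrary interference, no other limit is possible. The proof of this converse uses the languages $X \cup (\Sigma^* - K)$, which a restricted class $D$ need not contain. We have not characterized strong robustness for such classes $D$, or for learners that are required to be computable.

## References

[1] de Brecht, M., Kobayashi, M., Tokunaga, H., Yamamoto, A.: Families of closed sets and inductive inference from positive data. RIMS Kôkyûroku 1489 (2006)

[2] Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)

[3] Heinz, J.: String extension learning. In: Proceedings of the 48th Annual Meeting of the Association for Computational Linguistics. pp. 897–906 (2010)

[4] Heinz, J., Kasprzik, A., Kötzing, T.: Learning in the limit with lattice-structured hypothesis spaces. Theoretical Computer Science 457, 111–127 (2012)

[5] Helmbold, D., Sloan, R., Warmuth, M.K.: Learning nested differences of intersection-closed concept classes. Machine Learning 5(2), 165–196 (1990)

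[6] Kaelbling, P., Lambert, D., Heinz, J.: Robust identification in the limit from incomplete positive data. In: Fundamentals of Computation Theory (FCT 2023). Springer (2023)

[7] Kleinberg, J., Wei, F.: Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295 (2025)

[8] Kobayashi, S., Yokomori, T.: On approximately identifying concept classes in the limit. In: Algorithmic Learning Theory (ALT 1995). Springer (1995)

[9] Mukouchi, Y.: Inductive inference of an approximate concept from positive data. In: Algorithmic Learning Theory (ALT 1994). Springer (1994)

[10] Natarajan, B.K.: On learning Boolean functions. In: Proceedings of the 19th Annual ACM Symposium on Theory of Computing. pp. 296–304 (1987)
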